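\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Comment}[section]
\numberwithin{equation}{section}

\newcommand{\Ep}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\En}{\mathbb{E}_N}
\newcommand{\KL}{\mathrm{KL}}
\renewcommand{\hat}{\widehat}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\begin{center}
{\Large How Much Sample Splitting Does Double Machine Learning Need?}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{footnotesize}
\textbf{Abstract.} The double machine learning (DML) method of Chernozhukov et al.\ (2017) combines an orthogonal score with sample splitting. Existing minimax theory justifies the score and takes the splitting for granted. We determine how much splitting is necessary. Suppose that the outcome and propensity learners have errors $\delta_g$ and $\delta_m$ when trained on $N-k$ of the $N$ observations. Then the minimax error for the average treatment effect is of order
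$$N^{-1/2}+\delta_g\delta_m+\min\{\delta_m,\ \delta_g/\sqrt{k\vee 1}\}.$$
The lower bound covers every estimator, including those that know the learners and can refit them without limit. For consistent learners, efficient inference can be guaranteed if and only if the usual product condition holds and $k\gg N\delta_g^2$. With at most one observation held out, no second-order error bound is possible. We then show that this obstruction disappears when labels can be simulated from the fit. For binary outcomes, for example, refitting on partly relabeled copies of the full sample gives efficient inference from any learners with in-sample errors $o(N^{-1/4})$. No data are held out, and no stability or entropy condition is needed.

\end{footnotesize}

\section{The Remainders of the Orthogonal Score}

We observe $N$ independent copies $W_i$ of $W=(Y,D,Z)$, where $Y$ is an outcome, $D\in\{0,1\}$ is a treatment, and $Z$ is a vector of controls. Write
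\begin{align*}
Y&=g_0(D,Z)+\zeta, & \Ep[\zeta\mid D,Z]&=0,\\
D&=m_0(Z)+\nu, & \Ep[\nu\mid Z]&=0.
\end{align*}
The target is $\theta_0=\Ep[g_0(1,Z)-g_0(0,Z)]$, which is the average treatment effect (ATE) under unconfoundedness.

Let $\hat g_i(d)$ and $\hat m_i$ be fitted values for $g_0(d,Z_i)$ and $m_0(Z_i)$. The doubly robust score of observation $i$ is
\begin{equation}\label{score}
\hat\psi_i=\hat g_i(1)-\hat g_i(0)+\hat\alpha_i\{Y_i-\hat g_i(D_i)\},\qquad
\hat\alpha_i=\frac{D_i}{\hat m_i}-\frac{1-D_i}{1-\hat m_i}.
\end{equation}
Define $\psi_i$ and $\alpha_i$ in the same way from the true functions, and let $\En$ denote the average over $i\leq N$. The infeasible estimator $\bar\theta=\En\psi_i$ has variance $\sigma^2/N$, where $\sigma^2=\mathrm{Var}(\psi_i)$ is the efficiency bound of Hahn (1998). With $\Delta_i(d)=\hat g_i(d)-g_0(d,Z_i)$, direct calculation gives
\begin{equation}\label{decomp}
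\hat\psi_i-\psi_i=
\underbrace{-\nu_i\Big\{\frac{\Delta_i(1)}{m_0(Z_i)}+\frac{\Delta_i(0)}{1-m_0(Z_i)}\Big\}}_{U_i}
-\underbrace{(\hat\alpha_i-\alpha_i)\Delta_i(D_i)}_{R_i}
+(\hat\alpha_i-\alpha_i)\zeta_i .
\end{equation}
The last term is harmless when the propensity fit does not use the outcomes. The \textit{product term} $R_i$ is of second order in the nuisance errors. The \textit{overfitting term} $U_i$ is of first order, and its average is small only through cancellation. Chernozhukov et al.\ (2017, 2018) produce this cancellation by cross-fitting with a fixed number of folds, a device that goes back to Schick (1986). They regard it as indispensable, and they also observe that larger training samples can improve precision. We ask whether splitting is in fact necessary, and how few observations can be held out.

Earlier work does not answer these questions. Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2024) show that the product term is unavoidable when only the accuracy of the fits is known. Their fits are fixed functions, so there is no overfitting term. Gu et al.\ (2026) and Gu (2026) improve on the product term by separating approximation error from stochastic error. Splitting can be avoided under sparsity (Belloni, Chernozhukov and Hansen, 2014; Farrell, 2015) or stability (Chen, Syrgkanis and Austern, 2022), and Velez (2024) allows many folds for fits that have a stochastic expansion. All three approaches restrict the learner. For unrestricted learners, the folds of cross-validation are known to be strongly dependent in the worst case; see Kearns and Ron (1999), Nachum, Urbanke and Weinberger (2025), and arXiv:2612.42377. Such examples show that averaging over folds can fail. They do not rule out a better estimator of $\theta_0$.

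Section \ref{sec:minimax} proves that in general there is no better estimator. Section \ref{sec:relabel} constructs one for the case in which labels can be simulated.

\section{Cross-Fitting and the Minimax Result}\label{sec:minimax}

Let $k$ be the number of held-out observations and put $\bar k=\max(k,1)$. We assume that either $k=0$ or $K=N/k$ is an integer not less than $2$. A pair of \textit{learners} $(\hat g,\hat m)$ is a pair of measurable maps from lists of $n=N-k$ observations to functions. The propensity learner $\hat m$ uses only treatments and controls, and takes values in $[\varepsilon,1-\varepsilon]$.

For $k\geq1$, divide the sample into $K$ folds of size $k$, and compute the fitted values in each fold from the other $n$ observations. For $k=0$, compute all fitted values from the full sample. The DML estimator is $\tilde\theta=\En\hat\psi_i$. Let $\hat\sigma^2$ be the sample variance of the $\hat\psi_i$.

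Fix $\varepsilon\in(0,1/4]$, $q>2$, and a constant $C$ that is large enough given $q$. Let $\delta_g,\delta_m\in[0,1]$.

\begin{assumption}\label{A1}
The class $\mathcal P(\hat g,\hat m)$ consists of the laws $P$ of $W$ with the following properties, for $d\in\{0,1\}$.
(i) Almost surely, $\varepsilon\leq m_0(Z)\leq1-\varepsilon$ and $\Ep[\zeta^2\mid D,Z]\leq C$. Also $\Ep\zeta^2\geq1/C$, $\|Y\|_{P,q}\leq C$ and $\|g_0(d,Z)\|_{P,q}\leq C$.
(ii) When trained on $n$ independent draws from $P$, the learners satisfy
$$
\Ep\|\hat g(d,\cdot)-g_0(d,\cdot)\|_{P,2}^2\leq\delta_g^2,\qquad
\Ep\|\hat m-m_0\|_{P,2}^2\leq\delta_m^2 .
$$
If $k=0$, these bounds also hold in the empirical $L^2$ norm of the training sample.
\end{assumption}

For every $k$, the fitted values then satisfy
\begin{equation}\label{fit}
\Ep\,\En\Delta_i(d)^2\leq\delta_g^2\quad(d=0,1),\qquad
\Ep\,\En\{\hat m_i-m_0(Z_i)\}^2\leq\delta_m^2 .
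\end{equation}
We use mean square bounds because the number of folds may grow. In our lower bounds the errors are also at most $\delta_g$ and $\delta_m$ with probability arbitrarily close to one, which is the form used by Chernozhukov et al.\ (2017).

The accuracy that this assumption can guarantee is
$$
\mathcal R_N(k,\delta_g,\delta_m)=\sup_{(\hat g,\hat m)}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P(\hat g,\hat m)}\Ep_P|\hat\theta-\theta_0| .
$$
The infimum is over all estimators based on $W_1,\dots,W_N$, possibly randomized. The estimator is chosen \textit{after} the learners, so it may inspect them, modify them, and run them on any real or artificial data.

\begin{theorem}\label{T1}
Up to factors that depend only on $(\varepsilon,q,C)$,
\begin{equation}\label{rate}
\mathcal R_N(k,\delta_g,\delta_m)\ \asymp\ \frac1{\sqrt N}+\delta_g\delta_m+\min\Big\{\delta_m,\frac{\delta_g}{\sqrt{\bar k}}\Big\}.
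\end{equation}
The rate is attained by $\tilde\theta$ if $\delta_g/\sqrt{\bar k}\leq\delta_m$, and by the weighting estimator $\En\hat\alpha_iY_i$ otherwise.
\end{theorem}

Now let $k$, $\delta_g$, $\delta_m$ and the learners depend on $N$. We call an estimator \textit{efficient} if $\sigma^{-1}\sqrt N(\hat\theta-\theta_0)\rightsquigarrow N(0,1)$ uniformly over the class of laws considered.

\begin{theorem}\label{T2}
Let $\delta_g,\delta_m\to0$, and consider the conditions
\begin{equation}\label{iff}
\sqrt N\,\delta_g\delta_m\to0\qquad\text{and}\qquad N\delta_g^2/\bar k\to0 .
\end{equation}
If both hold, then for any learners $\tilde\theta$ is efficient, and the interval $[\tilde\theta\pm\Phi^{-1}(1-a/2)\hat\sigma/\sqrt N]$ has asymptotic coverage $1-a$ uniformly over $\mathcal P(\hat g,\hat m)$. If either fails, there are learners for which no efficient estimator exists. If the second fails, this is so even when $m_0\equiv1/2$ is known.
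\end{theorem}

\begin{remark}[The price of splitting]
For $k\leq1$ the rate (\ref{rate}) is $N^{-1/2}+\min(\delta_g,\delta_m)$. The better of the plug-in and weighting estimators already achieves this, so orthogonality brings no gain. For general $k$, write $\delta_g^2=s^g/N$ and $\delta_m^2=s^m/N$, as for sparse models when logarithms are ignored. Then (\ref{iff}) reads
$$
s^gs^m\ll N\qquad\text{and}\qquad \bar k\gg s^g .
$$
Each fold must be larger than the effective number of parameters of the outcome learner. The lower bound applies in particular to means and medians over any number of repeated splits. \qed
\end{remark}

\begin{remark}[Idea of the lower bound]
The learner reports a confounder with an error that is a random polynomial of degree $K-1$ in the treatments of its training sample. A small shift in the coefficients of this polynomial changes \textit{every} out-of-fold prediction, for \textit{every} possible fold, exactly as confounding of size $\delta_g/\sqrt k$ would. The shift could be detected by running the learner on altered treatments. To prevent this, the information that the learner needs is stored in the trailing digits of the outcomes, which differ between the two potential outcomes of each unit. \qed
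\end{remark}

\begin{remark}[Scope]
The least favorable learner is artificial, and it is accurate only from the stated training size onward. Something of this kind is unavoidable, since a learner that is equally accurate at size $N/2$ can be used with $K=2$. The theorems describe what follows from an accuracy guarantee alone. They do not say that familiar learners fail with many folds. \qed
\end{remark}

\section{Replacing Sample-Splitting by Relabeling}\label{sec:relabel}

Cross-fitting hides the labels of a fold by deleting the fold. We can instead hide them by overwriting them with labels simulated from a preliminary fit. This looks circular, because the preliminary fit has seen the true labels. But if the fit is accurate, then a short block of simulated labels is distributed almost like a fresh draw from the truth, however the fit was obtained.

Let the \textit{label} of unit $i$ be $V_i=(D_i,Y_i^\circ)$. Here $Y_i^\circ$ is either $Y_i$ or a coarsened version of it, which may be randomized independently across units. A \textit{fitting procedure} is any measurable map from $(V_i,Z_i)_{i\leq N}$ to fitted values $\hat g_i(0),\hat g_i(1),\hat m_i$ and fitted laws $Q_i$ for $V_i$, $i\leq N$. As before, $\hat m_i\in[\varepsilon,1-\varepsilon]$ depends only on treatments and controls. The procedure may train, tune and select among learners on the full sample.

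\begin{framed}
\noindent\textbf{Algorithm: Estimation by Blockwise Relabeling}

\textbf{Step 1.} Run the procedure on the data. Keep $\hat m_i$, $Q_i$, and the sample variance $\hat\sigma^2$ of the scores (\ref{score}). Draw $\tilde V_i\sim Q_i$ independently for $i\leq N$.

\textbf{Step 2.} Choose an integer $b\leq N$. Independently of everything else, partition $\{1,\dots,N\}$ uniformly at random into blocks of fixed sizes between $b$ and $2b$.

\textbf{Step 3.} For each block $B$, replace $V_i$ by $\tilde V_i$ for $i\in B$ only. Run the procedure on the resulting $N$ observations, and keep the outcome fits $\tilde g_i(0),\tilde g_i(1)$ for $i\in B$.

\textbf{Step 4.} Using the original outcomes and treatments, compute
$$
\check\theta=\En\big[\tilde g_i(1)-\tilde g_i(0)+\hat\alpha_i\{Y_i-\tilde g_i(D_i)\}\big]
$$
and the interval $[\check\theta\pm\Phi^{-1}(1-a/2)\hat\sigma/\sqrt N]$.
\end{framed}

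Let $P_z$ be the true law of $V$ given $Z=z$, and let $C_1$ be a fixed constant.

\begin{assumption}\label{A2}
The law $P$ satisfies Assumption \ref{A1}(i). When the procedure is run on $N$ independent draws from $P$, its fitted values satisfy (\ref{fit}). The divergences $x_i=\chi^2(Q_i\,\|\,P_{Z_i})$ satisfy $x_i\leq C_1$ almost surely and $\Ep\,\En x_i\leq h^2$.
\end{assumption}

Appendix \ref{app:ex} shows that $h\lesssim\delta_g+\delta_m$ follows from (\ref{fit}) for binary, Poisson and normal outcomes, and for any bounded outcome after randomized rounding. In these cases the assumption asks only for in-sample accuracy at the true law and at the full sample size.

\begin{theorem}\label{T3}
If $bh^2\leq C_1$, then uniformly over procedures and laws that satisfy Assumption \ref{A2},
\begin{equation}\label{relabel}
\check\theta-\bar\theta=O_P\Big(\delta_g\delta_m+\frac{\delta_g}{\sqrt b}+\frac{\delta_m}{\sqrt N}\Big).
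\end{equation}
If also $\delta_m\to0$, $\sqrt N\delta_g\delta_m\to0$ and $N\delta_g^2/b\to0$, then $\check\theta$ is efficient and its interval has asymptotic coverage $1-a$ uniformly. In particular, if $h\lesssim\delta_g+\delta_m=o(N^{-1/4})$, these conclusions hold with $b=\lfloor\sqrt N\rfloor$.
\end{theorem}

\begin{remark}[Sharpness]
The ability to simulate labels with error $h$ is worth $h^{-2}$ held-out observations. When $h\lesssim\delta_g+\delta_m$, the choice $b\asymp\min(N,h^{-2})$ gives the rate $N^{-1/2}+\delta_g\delta_m+\delta_g^2$. In the sparse notation, $s^gs^m+(s^g)^2\ll N$ and $s^m\ll N$ suffice for efficiency, without splitting and for any learner. The rate is optimal for binary outcomes when $\delta_g\lesssim\delta_m$, because our lower bounds $N^{-1/2}$ and $\delta_g\delta_m$ use binary outcomes. We do not know whether the term $\delta_g^2$ is needed when $\delta_g\gg\delta_m$. \qed
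\end{remark}

The change of measure behind Theorem \ref{T3} is related to sample amplification (Axelrod et al., 2020) and to the robustness analysis of conditional randomization tests (Berrett et al., 2020). Here the simulated labels come from a fit to the very labels that they replace. The blocks must also be aggregated without paying a total variation error for each.

\appendix

\section{Implementation and Examples}\label{app:ex}

\subsection*{Constructing the Fitted Laws}
Draw $\tilde D_i\sim\mathrm{Bernoulli}(\hat m_i)$, and then draw an outcome from a fitted law for arm $\tilde D_i$. Let $x_{id}$ be the $\chi^2$ divergence of the fitted outcome law from the true one in arm $d$. Then
$$
1+x_i\leq\Big(1+\frac{\{\hat m_i-m_0(Z_i)\}^2}{\varepsilon(1-\varepsilon)}\Big)\big(1+x_{i0}+x_{i1}\big).
$$
Write $g=g_0(d,Z_i)$ and $\Delta=\Delta_i(d)$. The divergence $x_{id}$ equals $\Delta^2/\{g(1-g)\}$ for a binary outcome, $e^{\Delta^2/g}-1$ for a Poisson outcome, and $e^{\Delta^2/v}-1$ for a normal outcome with known variance $v$. Suppose that $g_0$ and the fits lie in a fixed compact subset of the interior of the range of means. Then $x_i$ is bounded, and (\ref{fit}) gives $h\lesssim\delta_g+\delta_m$.

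For a bounded outcome with unknown noise law, rescale so that $Y\in[1/4,3/4]$. Give the procedure $Y_i^\circ\sim\mathrm{Bernoulli}(Y_i)$, which has the same regression function, and clip its fits to $[1/4,3/4]$. The bound (\ref{fit}) must then hold for the rounded data. Since the scores use the original $Y_i$, rounding costs no efficiency.

\subsection*{Leaving One Out Is Not Enough}
The following is a version of the parity example of Kearns and Ron (1999). Let $Y$ be binary and $g_0\equiv m_0\equiv1/2$. Take $\hat m_i=1/2$ and the leave-one-out fits
$$\hat g_i(d)=\tfrac12+\delta\prod_{j\neq i}(2D_j-1).$$
By (\ref{decomp}), $\tilde\theta-\bar\theta=-2\delta\prod_{j\leq N}(2D_j-1)$. With $\delta=N^{-1/3}$ every fit has uniform error $o(N^{-1/4})$, yet the coverage of the DML interval tends to zero. By Theorem \ref{T3}, relabeling applied to the same procedure is efficient.

\section{Proofs}

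\subsection*{Notation}
We write $\lesssim$ for inequalities up to constants that depend only on $(\varepsilon,q,C)$. Put $T_i=2D_i-1$, $e_i=\hat m_i-m_0(Z_i)$ and $|\Delta_i|^2=\Delta_i(0)^2+\Delta_i(1)^2$. Overlap gives $|\hat\alpha_i-\alpha_i|\lesssim|e_i|$. The \textit{mixture} of a prior $\Pi$ is the law $\int P^{\otimes N}d\Pi(P)$.

We use Le Cam's bound in the following form. Suppose that two priors have mixtures within total variation distance $1/2$, and that their values of $\theta_0$ lie on opposite sides of an interval of length $2\rho$. Then every estimator errs by at least $\rho$ with probability at least $1/4$ under one of the priors.

The main ingredient is the following lemma.

\begin{lemma}\label{L}
Let $\delta=\delta_g/4>0$, $0\leq c\leq\min(\delta_m,\delta)$, $0\leq t\leq\delta$ and $0<r\leq\delta$, and put $\eta=r/(4N)$. For every $\omega>0$ there are learners $(\hat g,\hat m)$, priors $\Pi_\tau$ on $\mathcal P(\hat g,\hat m)$, and laws $\mu_\tau$ for the sample, $\tau=\pm1$, with these properties.
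\begin{itemize}
\item[(a)] Under $\Pi_\tau$, $|\theta_0+2\tau r|\leq2\eta$. If $c=0$, then also $m_0\equiv1/2$ and $|\sigma-2|\leq8\eta$.
\item[(b)] The mixture of $\Pi_\tau$ is within $\omega$ of $\mu_\tau$ in total variation.
\item[(c)] $\KL(\mu_{+1}\|\mu_{-1})\leq2N(t-c)^2+2N(r-t)^2+2e\,kt^2/\delta^2$.
\end{itemize}
\end{lemma}

\subsection*{Proof of Lemma \ref{L}}

\noindent\textbf{Step 1:} (The population.) Let $Z$ be uniform on $L$ fixed points, labeled $1,\dots,L$, where $L$ will be large. Let $f(u)=e^{-|u|}/2$. Draw $u_1,\dots,u_L$ independently from the density $\{f(u-c)+f(u+c)\}/2$, which does not depend on $\tau$. Set
$$
m_0(z)=\frac{f(u_z-\tau c)}{f(u_z-c)+f(u_z+c)},\qquad
Y^*=u_Z-\tau r(2D-1)+\xi,
$$
where $\xi\sim N(0,1)$ is independent noise. The log odds of $m_0$ are at most $2c$ in absolute value, so $|m_0-1/2|\leq c/2$. We take $\hat m\equiv1/2$.

\noindent\textbf{Step 2:} (The fits.) A \textit{cell} is a pair $(z,d)$. A set $A$ of $n$ cells is \textit{admissible} if the first coordinates of its cells are distinct. For any set $E$ of cells, $z(E)$ denotes the set of its first coordinates.

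If $k\geq1$, put $M=\binom n{K-1}$ and draw independent standard normal variables $a_F$, one for each $K$-element subset $F$ of $\{1,\dots,L\}$. For admissible $A$ and $z\notin z(A)$, define
$$
H(z;A)=\frac1{\sqrt M}\sum_{E\subset A,\ |E|=K-1}a_{z(E)\cup\{z\}}\prod_{(z',d')\in E}(2d'-1).
$$
If $k=0$, put $H=0$. The fit attached to $A$ is the vector $S_A\in\mathbb R^L$ given by
$$
S_A(z)=\begin{cases}u_z+\delta H(z;A),& z\notin z(A),\\ u_z-\tau t(2d'-1),&(z,d')\in A.\end{cases}
$$

\noindent\textbf{Step 3:} (The outcome and the learner.) We store the fits in the outcomes by additive secret sharing (Ito, Saito and Nishizeki, 1987). Hardt and Ullman (2014) use encryption in a similar way, to limit what a sample reveals.

Fix a Borel isomorphism $\iota:\mathbb R^L\to[0,1)$. Independently for each admissible $A$, give each of its $n$ cells a \textit{share} in $[0,1)$. The shares are uniformly distributed subject to their sum being $\iota(S_A)$ modulo one. Any $n-1$ of them are therefore independent uniform variables, whatever $S_A$ is. Encode the finite list of shares of cell $(z,d)$ as one number $\gamma(z,d)\in[0,1)$, by another fixed Borel isomorphism. The observed outcome is
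$$
Y=\eta\lfloor Y^*/\eta\rfloor+\eta\,\gamma(Z,D).
$$
This defines a random law $P$ for $(Y,D,Z)$.

The learner $\hat g$ returns zero if two training observations have the same $Z$, or if some $Z$ is not one of the $L$ points. Otherwise the training cells form an admissible set $A$. The learner reads the fractional parts of the $Y_i/\eta$, adds the shares that belong to $A$ modulo one, applies $\iota^{-1}$, and returns the result for both values of $d$. It depends neither on $\tau$ nor on any random draw. On data from $P$ it returns $\hat g(d,z)=S_A(z)$.

\noindent\textbf{Step 4:} This step proves (a) and (b). Since $|Y-Y^*|\leq\eta$,
$$
|g_0(d,z)-u_z+\tau r(2d-1)|\leq\eta,\qquad|\zeta-\xi|\leq2\eta .
$$
This gives the bound on $\theta_0$. If $c=0$, it also gives $|\psi_i-\theta_0-2T_i\xi_i|\leq8\eta$, and (a) follows.

Let $\mathcal E$ be the event that $L^{-1}\sum_z|u_z|^q\leq2\Ep|u_1|^q$ and that $\sum_{z\notin z(A)}H(z;A)^2\leq2L$ for every admissible $A$. For $k\geq1$ and fixed $A$, different points $z\notin z(A)$ use disjoint sets of coefficients, so the $H(z;A)$ are independent standard normal variables. The sum of their squares exceeds $2L$ with probability at most $e^{-L/8}$. There are at most $(2L)^n$ admissible sets. With the law of large numbers, this gives $\Pr(\mathcal E)\to1$ as $L\to\infty$.

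On $\mathcal E$, Assumption \ref{A1}(i) holds for $C$ large enough, and $|\hat m-m_0|\leq\delta_m$. For a training sample without ties in $Z$,
$$
\|\hat g(d,\cdot)-g_0(d,\cdot)\|_{P,2}\leq\sqrt2\,\delta+t+r+\eta\leq3.7\,\delta<\delta_g,
$$
and the error at each training point is at most $t+r+\eta$. Ties have probability at most $N^2/L$. Since $\|g_0(d,Z)\|_{P,q}\leq C$, H\"older's inequality shows that their contribution to either mean square error tends to zero as $L\to\infty$, uniformly on $\mathcal E$. So for large $L$ we have $P\in\mathcal P(\hat g,\hat m)$ on $\mathcal E$.

Let $\Pi_\tau$ be the law of $P$ given $\mathcal E$. Let $\mu_\tau$ be the law of the sample when $P$ is drawn without conditioning on $\mathcal E$, given that $Z_1,\dots,Z_N$ are distinct. The distance in (b) is at most $\Pr(\mathcal E^c)+N^2/L$, which is below $\omega$ for large $L$.

\noindent\textbf{Step 5:} (Reduction to a shift experiment.) Work under $\mu_\tau$, and condition on the distinct $Z_i$, whose law does not depend on $\tau$. By Step 1, the pairs $(T_i,u_{Z_i})$ are independent, $T_i$ is a fair sign, and $u_{Z_i}-\tau cT_i$ has density $f$ given $T_i$. For a $K$-element set $J\subset\{1,\dots,N\}$, write $T_J=\prod_{j\in J}T_j$ and $Z_J=\{Z_j:j\in J\}$. Define
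$$
w_i=u_{Z_i}-\tau tT_i,\qquad v_i=Y_i^*-w_i,\qquad
\beta_J=a_{Z_J}T_J+\frac{\tau t}{\delta\sqrt M}.
$$
There are no $\beta_J$ if $k=0$. Let $O$ collect the $u_z$ at unsampled points and the $a_F$ for which $F$ contains an unsampled point. Given $(Z,T)$, all these variables are independent, the law of $O$ does not depend on $\tau$, and
\begin{equation}\label{shift}
w_i\sim f\big(\cdot-\tau(c-t)T_i\big),\quad
v_i\sim N\big(\tau(t-r)T_i,1\big),\quad
\beta_J\sim N\Big(\frac{\tau t}{\delta\sqrt M},1\Big).
\end{equation}

We claim that the sample can be generated from $X=(Z,T,w,v,\beta,O)$ without knowing $\tau$. First, $Y_i^*=w_i+v_i$. Next, let $A$ consist of the sampled cells with indices outside a set $I$ of size $k$. If $i\notin I$, then $S_A(Z_i)=w_i$. If $i\in I$, then, with sums over the $M$ subsets $J'\subset I^c$ of size $K-1$,
\begin{align*}
S_A(Z_i)&=w_i+\tau tT_i+\frac{\delta T_i}{\sqrt M}\sum_{J'}\Big(\beta_{J'\cup\{i\}}-\frac{\tau t}{\delta\sqrt M}\Big)\\
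&=w_i+\frac{\delta T_i}{\sqrt M}\sum_{J'}\beta_{J'\cup\{i\}} .
\end{align*}
If $z$ is unsampled, $S_A(z)$ is a function of $(Z,T,O)$. Hence $S_A$ is the same function of $X$ under both hypotheses, and its shares can be drawn from $X$.

For every other admissible set, the sampled cells hold at most $n-1$ shares. These are uniform and independent of everything else that is observed. We can thus generate all the numbers $\gamma(Z_i,D_i)$, and hence all the $Y_i$. This proves the claim.

\noindent\textbf{Step 6:} This step proves (c). A shift by $x$ has Kullback--Leibler divergence $x^2/2$ for the standard normal law, and $|x|+e^{-|x|}-1\leq x^2/2$ for $f$. By Step 5, (\ref{shift}) and the data processing inequality,
$$
\KL(\mu_{+1}\|\mu_{-1})\leq2N(t-c)^2+2N(r-t)^2+\frac{2t^2}{\delta^2M}\binom NK ,
$$
where the last term is absent if $k=0$. For $k\geq1$,
$$
\frac1M\binom NK=k\,\frac{\binom{N-1}{K-1}}{\binom{N-k}{K-1}}=k\prod_{j=N-k+1}^{N-1}\Big(1+\frac{K-1}{j-K+1}\Big).
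$$
The product is empty if $k=1$. Otherwise it has $k-1$ factors, and $j-K+1>(K-1)(k-1)$ in each. It is therefore at most $\{1+1/(k-1)\}^{k-1}\leq e$. \qed

\subsection*{Proof of Theorem \ref{T1}}

\noindent\textbf{Step 1:} (Upper bound.) Given all treatments and controls, the $\hat\alpha_i$ are fixed and the $\zeta_i$ are independent with mean zero. This fact, (\ref{fit}) and the Cauchy--Schwarz inequality give
\begin{equation}\label{easy}
\Ep|\En(\hat\alpha_i-\alpha_i)\zeta_i|\lesssim\delta_m/\sqrt N,\qquad\Ep|\En R_i|\lesssim\delta_g\delta_m .
\end{equation}
If $k\geq1$, the $U_i$ in a fold are independent with mean zero given the other folds, and $\Ep U_i^2\lesssim\delta_g^2$. Their average has $L^2$ norm $\lesssim\delta_g/\sqrt k$, and by the triangle inequality so does $\En U_i$. If $k=0$, (\ref{fit}) gives $\Ep|\En U_i|\lesssim\delta_g$. By (\ref{decomp}),
\begin{equation}\label{upper}
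\Ep|\tilde\theta-\bar\theta|\lesssim\delta_g\delta_m+\delta_g/\sqrt{\bar k}+\delta_m/\sqrt N .
\end{equation}
Also $\Ep|\bar\theta-\theta_0|\lesssim N^{-1/2}$. For the weighting estimator, $\alpha_iY_i$ has mean $\theta_0$ and bounded variance, and $\Ep|\En(\hat\alpha_i-\alpha_i)Y_i|\lesssim\delta_m$. This proves the upper bound.

It remains to bound $\mathcal R_N$ from below by each of the three terms in (\ref{rate}).

\noindent\textbf{Step 2:} (The first term.) Let $Z\in\{0,1\}$ with $P(Z=1)=1/2+\tau/(8\sqrt N)$. Let $m_0\equiv1/2$, and let $Y$ be binary with $g_0(d,z)=1/4+dz/2$. Take learners that always return these functions. The two laws of the sample have Kullback--Leibler divergence at most $1/3$, and their ATEs differ by $1/(8\sqrt N)$. Pinsker's inequality and Le Cam's bound give $\mathcal R_N\gtrsim N^{-1/2}$.

\noindent\textbf{Step 3:} (The second term.) This bound is known (Jin and Syrgkanis, 2024). We give a short proof in the manner of Robins and Ritov (1997). Take $\hat g\equiv\hat m\equiv1/2$. Let $Z$ be uniform on $L$ points that carry independent fair signs $s_z$. Let $Y$ be binary, with
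$$
m_0(z)=\frac12+\frac{\delta_m}4s_z,\qquad
g_0(d,z)=\frac12+\frac{\tau\delta_g}8\Big\{s_z-\frac{\delta_m}2(2d-1)\Big\}.
$$
These laws belong to $\mathcal P(\hat g,\hat m)$ and have $\theta_0=-\tau\delta_g\delta_m/8$. Under the mixture, given distinct $Z_i$, the pairs $(D_i,Y_i)$ are independent and $\Ep[s_{Z_i}\mid T_i]=\delta_mT_i/2$. So the $D_i$ and $Y_i$ are independent fair coins for either $\tau$. The mixtures are therefore within $N^2/L$ in total variation, and taking $L$ large gives $\mathcal R_N\gtrsim\delta_g\delta_m$.

\noindent\textbf{Step 4:} (The third term.) We may assume that $\delta_g,\delta_m>0$. Apply Lemma \ref{L} with $\omega=1/20$ and
$$c=t=r=\tfrac15\min\{\delta_m,\delta/\sqrt{\bar k}\}.$$
The divergence in (c) is at most $2e/25$. By Pinsker's inequality and (b), the mixtures are within $1/3+2\omega<1/2$ in total variation. By (a), $\theta_0\leq-r$ under $\Pi_{+1}$ and $\theta_0\geq r$ under $\Pi_{-1}$. Hence $\mathcal R_N\geq r/4$. \qed

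\subsection*{Proof of Theorem \ref{T2}}

\noindent\textbf{Step 1:} (Sufficiency.) We have $\sigma^2\geq\Ep\alpha_i^2\zeta_i^2\geq1/C$ and $\|\psi_i\|_{P,q}\lesssim1$. Since $q>2$, Lyapunov's theorem shows that $\bar\theta$ is efficient. For the same reason the sample variance of the $\psi_i$ is uniformly consistent for $\sigma^2$. Under (\ref{iff}), the bound (\ref{upper}) is $o(N^{-1/2})$. Finally, (\ref{decomp}), (\ref{fit}), the boundedness of $\hat\alpha_i$ and $\alpha_i$, and the conditional variance bound give
$$
\Ep\,\En(\hat\psi_i-\psi_i)^2\lesssim\delta_g^2+\delta_m^2\to0 .
$$
So $\hat\sigma-\sigma\to0$ in probability uniformly, and Slutsky's lemma gives both claims.

\noindent\textbf{Step 2:} (Necessity of the first condition.) Suppose that $\sqrt N\delta_g\delta_m$ stays away from zero along a subsequence. Use the priors of Step 3 of the previous proof with $L=N^3$. Since $\sigma$ is bounded, an efficient estimator would have the sign of $\theta_0$ with probability above $1/2$ by a fixed margin, under both priors. This is impossible, because the distance between the mixtures tends to zero.

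\noindent\textbf{Step 3:} (Necessity of the second condition.) Suppose that $N\delta^2/\bar k\geq\kappa>0$ along a subsequence, where $\delta=\delta_g/4$. Put $\lambda=1+e/\kappa$, and apply Lemma \ref{L} with
$$
c=0,\qquad r=\sqrt{\kappa/N},\qquad t=r/(1+\lambda),\qquad\omega=1/N .
$$
Then $m_0\equiv1/2$ under both priors, and by (c),
$$
\KL(\mu_{+1}\|\mu_{-1})\leq2N\{\lambda t^2+(r-t)^2\}=\frac{2\kappa\lambda}{1+\lambda}<2\kappa .
$$
If $\hat\theta$ were efficient, (a) and (b) would give $\sqrt N\hat\theta\rightsquigarrow N(-2\tau\sqrt\kappa,4)$ under $\mu_\tau$. The divergence between these two limits is $2\kappa$. This contradicts the data processing inequality and the lower semicontinuity of the divergence under weak convergence. \qed

\subsection*{Proof of Theorem \ref{T3}}

\noindent\textbf{Step 1:} (Main step.) Apply (\ref{decomp}) to the fits $(\tilde g_i,\hat m_i)$, and write $\tilde\Delta_i$, $\tilde U_i$ and $\tilde R_i$ for the resulting quantities. The last term of (\ref{decomp}) does not involve the outcome fit, so (\ref{easy}) still bounds it.

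Fix $\lambda\geq1$ and let $G$ be the event $\{\En x_i\leq\lambda h^2\}$. It depends only on the original data, and $\Pr(G^c)\leq1/\lambda$. Put $\Lambda=(1+C_1)e^{2C_1\lambda}$. Steps 2 and 3 show that, for each block $B$, with $\mathbb E_B$ the average over $i\in B$,
\begin{equation}\label{block}
\Ep\big[1_G|\mathbb E_B\tilde U_i|\big]\lesssim\sqrt\Lambda\,\delta_g/\sqrt b,\qquad
\Ep\big[1_G|\mathbb E_B\tilde R_i|\big]\lesssim\sqrt\Lambda\,\delta_g\delta_m .
\end{equation}
Average these bounds over blocks with weights $|B|/N$ and apply Markov's inequality. Since $\lambda$ is arbitrary, (\ref{relabel}) follows. The further conditions make its right side $o(N^{-1/2})$, and they imply $\delta_g\to0$ because $b\leq N$. The remaining claims then follow as in Step 1 of the proof of Theorem \ref{T2}, since $\hat\sigma$ is computed from fits that satisfy (\ref{fit}).

\noindent\textbf{Step 2:} (Change of measure.) Let $\mathcal D$ denote the original data, including the $Y_i^\circ$. The block $B$ is a uniformly random subset of a fixed size $\ell\in[b,2b]$, independent of $\mathcal D$. The quantities in (\ref{block}) are functions of $(\mathcal D,B,(\tilde V_i)_{i\in B})$.

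Let $\bar\Ep$ denote expectation under the \textit{ideal law}, in which the $\tilde V_i$, $i\in B$, are drawn independently from $P_{Z_i}$ instead of $Q_i$. The actual law has density
$$
\mathcal L=\prod_{i\in B}\frac{dQ_i}{dP_{Z_i}}(\tilde V_i)
$$
with respect to the ideal law, and $\bar\Ep[\mathcal L^2\mid\mathcal D,B]=\prod_{j\in B}(1+x_j)$.

Given $i\in B$, the rest of $B$ is a uniformly random subset of size $\ell-1$ of the other indices. By Maclaurin's inequality, the mean of a product of nonnegative numbers over such subsets is at most the $(\ell-1)$th power of their average. So on $G$, for every $i$,
$$
\bar\Ep[\mathcal L^2\mid\mathcal D,\ i\in B]\leq(1+C_1)\Big(1+\frac{N\,\En x_j}{N-1}\Big)^{\ell-1}\leq(1+C_1)e^{\ell\,\En x_j}\leq\Lambda .
$$
Since $\Pr(i\in B\mid\mathcal D)=\ell/N$, any nonnegative functions $y_i$ of $\mathcal D$ satisfy
\begin{equation}\label{LR}
\bar\Ep\big[1_G\,\mathcal L^2\,\mathbb E_By_i\big]\leq\Lambda\,\Ep\,\En y_i .
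\end{equation}

\noindent\textbf{Step 3:} This step proves (\ref{block}). Let $\mathcal D^B$ be the relabeled data given to the procedure. Under the ideal law, $\mathcal D^B$ has the same distribution as $(V_i,Z_i)_{i\leq N}$ and is independent of $B$. Hence (\ref{fit}) applies to this run, and
\begin{equation}\label{ideal}
\bar\Ep\,\mathbb E_B|\tilde\Delta_i|^2\leq2\delta_g^2 .
\end{equation}
Under the ideal law, given $(B,\mathcal D^B)$, the $\tilde\Delta_i$ are fixed and the original $\nu_i$, $i\in B$, are independent with mean zero. Therefore $\bar\Ep(\mathbb E_B\tilde U_i)^2\lesssim\delta_g^2/b$. The Cauchy--Schwarz inequality and (\ref{LR}) with $y_i=1$ give
$$
\Ep\big[1_G|\mathbb E_B\tilde U_i|\big]=\bar\Ep\big[1_G\,\mathcal L\,|\mathbb E_B\tilde U_i|\big]\lesssim\sqrt\Lambda\,\delta_g/\sqrt b .
$$
Similarly, (\ref{ideal}) and (\ref{LR}) with $y_i=e_i^2$ give
\begin{align*}
\Ep\big[1_G|\mathbb E_B\tilde R_i|\big]
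&\lesssim\bar\Ep\big[1_G\,\mathcal L\,\mathbb E_B|\tilde\Delta_i||e_i|\big]\\
&\leq\big(\bar\Ep\,\mathbb E_B|\tilde\Delta_i|^2\big)^{1/2}\big(\bar\Ep[1_G\,\mathcal L^2\,\mathbb E_Be_i^2]\big)^{1/2}
\lesssim\sqrt\Lambda\,\delta_g\delta_m .
\end{align*}
This proves (\ref{block}) and the theorem. \qed

\section*{References}
\begin{footnotesize}
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Axelrod, B., S. Garg, V. Sharan, and G. Valiant (2020): ``Sample Amplification: Increasing Dataset Size even when Learning is Impossible,'' \textit{ICML}.

Balakrishnan, S., E. H. Kennedy, and L. Wasserman (2023): ``The Fundamental Limits of Structure-Agnostic Functional Estimation,'' arXiv:2305.04116.

Belloni, A., V. Chernozhukov, and C. Hansen (2014): ``Inference on Treatment Effects after Selection among High-Dimensional Controls,'' \textit{Review of Economic Studies}, 81, 608--650.

Berrett, T. B., Y. Wang, R. F. Barber, and R. J. Samworth (2020): ``The Conditional Permutation Test for Independence While Controlling for Confounders,'' \textit{Journal of the Royal Statistical Society B}, 82, 175--197.

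Chen, Q., V. Syrgkanis, and M. Austern (2022): ``Debiased Machine Learning without Sample-Splitting for Stable Estimators,'' arXiv:2206.01825.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, and W. Newey (2017): ``Double/Debiased/Neyman Machine Learning of Treatment Effects,'' \textit{American Economic Review}, 107(5), 261--265.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018): ``Double/Debiased Machine Learning for Treatment and Structural Parameters,'' \textit{Econometrics Journal}, 21, C1--C68.

Farrell, M. H. (2015): ``Robust Inference on Average Treatment Effects with Possibly More Covariates than Observations,'' \textit{Journal of Econometrics}, 189, 1--23.

Gu, Y. (2026): ``Optimal Use of a Black-Box Learner in Semiparametric Estimation,'' arXiv:2607.21541.

Gu, Y., Q. Yin, T. Cai, and J. Fan (2026): ``Optimally Taming Biases in Black-Box Models for Efficient Semiparametric Estimation,'' arXiv:2606.06368.

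Hahn, J. (1998): ``On the Role of the Propensity Score in Efficient Semiparametric Estimation of Average Treatment Effects,'' \textit{Econometrica}, 66, 315--331.

Hardt, M., and J. Ullman (2014): ``Preventing False Discovery in Interactive Data Analysis Is Hard,'' \textit{FOCS}.

``How Wrong Can the Standard Error of Cross-Validation Be? Sharp Bounds for Fitting, Choosing, and Testing on the Same Labels,'' arXiv:2612.42377.

Ito, M., A. Saito, and T. Nishizeki (1987): ``Secret Sharing Scheme Realizing General Access Structure,'' \textit{IEEE Globecom}.

Jin, J., and V. Syrgkanis (2024): ``Structure-Agnostic Optimality of Doubly Robust Learning for Treatment Effect Estimation,'' arXiv:2402.14264.

Kearns, M., and D. Ron (1999): ``Algorithmic Stability and Sanity-Check Bounds for Leave-One-Out Cross-Validation,'' \textit{Neural Computation}, 11, 1427--1453.

Nachum, I., R. Urbanke, and T. Weinberger (2025): ``The Structure of Cross-Validation Error: Stability, Covariance, and Minimax Limits,'' arXiv preprint.

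Robins, J. M., and Y. Ritov (1997): ``Toward a Curse of Dimensionality Appropriate (CODA) Asymptotic Theory for Semi-Parametric Models,'' \textit{Statistics in Medicine}, 16, 285--319.

Schick, A. (1986): ``On Asymptotically Efficient Estimation in Semiparametric Models,'' \textit{Annals of Statistics}, 14, 1139--1151.

Velez, A. (2024): ``On the Asymptotic Properties of Debiased Machine Learning Estimators,'' arXiv:2411.01864.

\end{footnotesize}

\end{document}
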